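\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pk}{\mathcal{P}(\mathbb{T}^d)}
\newcommand{\dk}{\mathbf{d}_1}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\inte}{\int_{\mathbb{T}^d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
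\newtheorem{Corollary}[Theorem]{Corollary}

\title{Quantitative stability and conjugate times\\ in potential mean field game systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study second order potential mean field games on the torus with regularizing couplings. Briani and Cardaliaguet proved that a minimizer of the potential on $[t_0,T]$ is a stable solution on $[t_1,T]$ for every $t_1>t_0$. Under the same assumptions we prove that the potential on $[t_1,T]$ grows quadratically away from this minimizer, for all competitors and with an explicit constant. For square integrable initial densities bounded away from zero, the constant is of order $t_1-t_0$, and this order is optimal in general. We also prove that every solution, minimizing or not, is stable from all but finitely many starting times, and that these conjugate times count its Morse index. Finally, a stable solution is a local attractor of fictitious play if and only if it has no conjugate time. This corrects the learning theorem of Briani and Cardaliaguet.
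\end{abstract}

\section{Introduction}

A mean field game (MFG) with non-monotone couplings may have several equilibria. One would like to know which of them withstand small errors and which of them the players can learn. With these questions in mind, Briani and Cardaliaguet \cite{BC} singled out the \emph{stable} equilibria, at which the linearized system has no nontrivial solution. Our purpose is to measure this stability in potential games, and to find where it fails along an arbitrary equilibrium.

The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. We consider, on the torus $\T^d=\R^d/\Z^d$, the system
\be\label{MFG}
\left\{\begin{array}{l}
-\partial_t u-\Delta u+H(x,Du)=f(x,m(t))\quad\text{in }\T^d\times(t_0,T),\\
\partial_t m-\Delta m-\dive(mD_pH(x,Du))=0\quad\text{in }\T^d\times(t_0,T),\\
m(t_0)=m_0,\qquad u(x,T)=g(x,m(T)).
\end{array}\right.
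\ee
Here $u$ is the value function of a player, $\alpha=-D_pH(x,Du)$ is the optimal feedback and $m(t)$ is the distribution of the population. The Hamiltonian is uniformly convex and the couplings are regularizing. The game is \emph{potential} when $f$ and $g$ are the derivatives of functions $F$ and $G$ of the measure. Then \eqref{MFG} is the optimality system, for $s=t_0$, of
\be\label{defJ}
J_s(\mu,\beta)=\int_s^T\!\!\inte L(x,\beta)\,d\mu(t)\,dt+\int_s^TF(\mu(t))\,dt+G(\mu(T)),
\ee
where $L$ is the Lagrangian associated with $H$ and $\partial_t\mu-\Delta\mu+\dive(\mu\beta)=0$.

The main theorem of \cite{BC} (Theorem 4.3 there; we use the numbering of the arXiv version) asserts that a solution which minimizes $J_{t_0}$ is stable on $[t_1,T]$ for every $t_1\in(t_0,T)$. Cardaliaguet and Souganidis \cite{CS} extended it to $\R^d$ and to general initial measures. They showed that the initial conditions with a unique and stable minimizer form an open dense set, on which the value function is $C^1$ with a derivative that is locally Lipschitz in the measure. This set is the setting of the convergence rates of \cite{CJMS} and of the selection principle of \cite{DJS}. For a related problem on neural ODEs, Daudin and Delarue \cite{DD} derived a local Polyak--\L ojasiewicz inequality from stability. Stability is also used as a hypothesis in numerical analysis \cite{Be,BLS,TS}. The stability theorems of \cite{BC,CS,DD} concern minimizers, and the constants in the resulting estimates come from compactness arguments. To our knowledge, no rate was known for their deterioration as $t_1\to t_0$.

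\bigskip

We work under the assumptions of \cite{BC}. Our first main result (Theorem \ref{thm:growth}) is a global and quantitative form of their theorem. If $(m,\alpha)$ minimizes $J_{t_0}$ and $t_1\in(t_0,T)$, then \emph{every} competitor $(\mu,\beta)$ with $\mu(t_1)=m(t_1)$ satisfies
$$
J_{t_1}(\mu,\beta)-J_{t_1}(m,\alpha)\ \ge\ \gamma\int_{t_1}^T\!\!\inte|\beta-\alpha|^2\,d\mu(t)\,dt,
\qquad \gamma=e^{-C\|m(t_1)\|_2}\int_{t_0}^{t_1}\min_x m(x,t)\,dt .
$$
The constant $C$ depends only on $d,T,H,f,g$, and $\gamma>0$ for every initial measure. If $m_0$ is square integrable and bounded away from zero, then $\gamma\ge c\,(t_1-t_0)$. This order cannot be improved when $J_{t_0}$ has more than one minimizer, and it can fail for singular $m_0$. As a consequence (Corollary \ref{cor:lip}), every minimizer issued from any measure $\nu$ at time $t_1$ stays within distance $C\dk(\nu,m(t_1))/\gamma$ of $m$. This is an analogue of Mather's Lipschitz graph property \cite{Ma}.

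Our second main result (Theorem \ref{thm:index}) removes the minimality assumption. Call $s$ a \emph{conjugate time} of a solution if this solution is not stable on $[s,T]$. We prove that every solution of a potential game has finitely many conjugate times, their number being bounded in terms of the data. Those in $(t_0,T)$, counted with multiplicity, add up to the Morse index of the solution. The theorem of \cite{BC} follows from the case of index zero.

We then turn to the fictitious play of Cardaliaguet and Hadikhanloo \cite{CH}. Theorem 5.1 of \cite{BC} states that every stable solution of a potential game is a local attractor of this procedure. That statement needs an additional hypothesis. We prove (Theorem \ref{thm:learn}) that a stable solution is a local attractor if and only if it has no conjugate time, and we exhibit a stable solution which has one. In the attracting case the error is $O(n^{-\lambda'})$ for every $\lambda'<\lambda$, where $\lambda$ is the bottom of the spectrum of the second variation. The stable solutions constructed in \cite{BC} have no conjugate time, so they are indeed attractors.

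\bigskip

Both main results rest on one inequality (Proposition \ref{prop:obs}), which bounds a perturbation of $Du$ by its value at the initial time. It quantifies the uniqueness argument of Lions and Malgrange \cite{LM} used in \cite{BC}. Carleman estimates were used for MFG systems by Klibanov \cite{Kl}, Klibanov, Li and Liu \cite{KLL} and Liu and Yamamoto \cite{LY}. They give H\"older stability from initial data, and Lipschitz stability when $u(T)$ is observed as well. Our weight is of the same kind, and the terminal condition replaces the observation of $u(T)$. To prove quadratic growth we amplify the nonconvex part of the potential and perform one conditional gradient step. The link between such steps and fictitious play is developed in \cite{CH} and by Lavigne and Pfeiffer \cite{LP}. The index theorem follows the classical scheme of Morse and Smale \cite{Sm}, in which unique continuation makes eigenvalues strictly monotone. The repulsion of averaging procedures by linearly unstable points is familiar in stochastic approximation \cite{Pe}.

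\bigskip

Section \ref{sec:basic} contains the assumptions and the basic estimates, and Section \ref{sec:pot} the variational tools. The two main theorems are proved in Section \ref{sec:stable}, which ends with an example. Section \ref{sec:learn} deals with learning. The Carleman argument is in the Appendix.

\section{Assumptions and basic estimates for MFG systems}\label{sec:basic}

\subsection{Notation and assumptions}

The horizon $T>0$ is fixed and $0\le t_0<T$. We write $\|\cdot\|_q$ for $L^q$ norms, set $\|u\|_{C^{1,0}}=\|u\|_\infty+\|Du\|_\infty$, and identify a measure with its density when it has one. The total variation of a signed measure $\rho$ on $\T^d$ is $|\rho|$. If $\rho$ has zero mass, $\|\rho\|_*$ is the supremum of $\int\phi\,d\rho$ over $1$-Lipschitz functions $\phi$. The set $\Pk$ of probability measures carries the distance $\dk(m,m')=\|m-m'\|_*$. A \emph{flow} on $[s,T]$ is a continuous map $[s,T]\to\Pk$, and
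$$\dd(\mu,\mu')=\sup_t\dk(\mu(t),\mu'(t)),$$
the supremum being taken over the common interval of definition. Derivatives $\frac{\delta}{\delta m}$ are the linear derivatives of \cite{CDLL}.

\medskip
\noindent{\bf Assumptions.} We keep those of \cite{BC}.
\begin{itemize}
\item $H$ is of class $C^2$ on $\T^d\times\R^d$ and $C^{-1}I_d\le D^2_{pp}H\le CI_d$. We set $L(x,q)=\sup_p\{-p\cdot q-H(x,p)\}$.
\item The maps $f$, $g$, $D_xf$, $D_xg$, $D^2_{xx}g$ are Lipschitz on $\T^d\times\Pk$. The derivatives $\frac{\delta f}{\delta m}$, $\frac{\delta g}{\delta m}$ exist and are Lipschitz on $\T^d\times\Pk\times\T^d$.
\end{itemize}
Unless otherwise stated, $C$ and $c$ are positive constants which depend only on the \emph{data} $d,T,H,f,g$. The measure $m_0\in\Pk$ is arbitrary, except where we explicitly assume that, for some $M_0\ge1$,
\be\label{reg}
m_0\ge 1/M_0\qquad\text{and}\qquad\|m_0\|_2\le M_0 .
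\ee

For $\rho$ of zero mass, let $f'(m)\rho=\int\frac{\delta f}{\delta m}(\cdot,m,y)\,\rho(dy)$, and define $g'(m)\rho$ likewise. Then
\begin{align}
\|f(\cdot,m')-f(\cdot,m)\|_{W^{1,\infty}}+\|g(\cdot,m')-g(\cdot,m)\|_{W^{2,\infty}}&\le C\dk(m,m'),\label{lip}\\
\|f'(m)\rho\|_{W^{1,\infty}}+\|g'(m)\rho\|_{W^{2,\infty}}&\le C\|\rho\|_*,\label{lip'}
\end{align}
and, for $\rho=m'-m$,
\be\label{rem}
\|f(\cdot,m')-f(\cdot,m)-f'(m)\rho\|_\infty+\|g(\cdot,m')-g(\cdot,m)-g'(m)\rho\|_{W^{1,\infty}}\le C|\rho|^{3/2}.
\ee
Indeed, \eqref{lip} is part of the assumptions. For \eqref{lip'}, write $\rho$ as a multiple of $\nu_1-\nu_2$ with $\nu_i\in\Pk$, apply \eqref{lip} to the two measures $(1-\ep)m+\ep\nu_i$, divide by $\ep$ and let $\ep\to0$. Both remainders in \eqref{rem} are $O(|\rho|^2)$ in $L^\infty$, and the second is $O(|\rho|)$ in $W^{2,\infty}$, so \eqref{rem} follows by interpolation.

\subsection{The MFG system}

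Let $\cV(s,t)$ be the space of continuous functions $\psi$ on $\T^d\times[s,t]$ for which $D\psi$ and $\partial_t\psi+\Delta\psi$ are bounded functions. By Duhamel's formula, $D\psi$ is then continuous on $\T^d\times[s,t)$.

Let $\rho$ be a weakly continuous path of signed measures of bounded total variation which solves $\partial_t\rho-\Delta\rho+\dive z=0$ in the sense of distributions, with $\int|z(\tau)|\,d\tau<\infty$. By Duhamel's formula again, $\rho(\tau)$ has a density for a.e.\ $\tau$. If $z(\tau)$ also has one, as is always the case below, mollification of $\psi$ in space gives
\be\label{dual}
\inte\psi(t)\,d\rho(t)-\inte\psi(s)\,d\rho(s)=\int_s^t\!\!\inte(\partial_t\psi+\Delta\psi)\rho+D\psi\cdot z\qquad\forall\psi\in\cV(s,t).
\ee
Throughout, backward equations are solved in $\cV$ and forward equations in the sense of distributions. This includes classical solutions. We use the following standard facts.

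\begin{Lemma}\label{lem:std}
Let $0\le s<t\le T$ and let $b$ be a bounded Borel vector field. In (i) and (ii) the constants depend only on $d$, $T$ and a bound for $\|b\|_\infty$.
\begin{itemize}
\item[(i)] For $h$ bounded and $\phi$ Lipschitz, the problem $-\partial_t\psi-\Delta\psi-b\cdot D\psi=h$, $\psi(t)=\phi$, has a unique solution in $\cV(s,t)$. It satisfies
$$\|\psi\|_\infty\le\|\phi\|_\infty+T\|h\|_\infty,\qquad\|D\psi\|_\infty\le C(\|D\phi\|_\infty+\|h\|_\infty).$$
If $h=0$, then also $\|D\psi(\tau)\|_\infty\le C(t-\tau)^{-1/2}\|\phi\|_\infty$.
\item[(ii)] For $\nu\in\Pk$, a unique flow $\mu$ solves $\partial_t\mu-\Delta\mu+\dive(\mu b)=0$, $\mu(s)=\nu$. We say that it is \emph{generated by $b$ from $\nu$}. It has a continuous density on $\T^d\times(s,T]$, and
$$ce^{-C/(t-s)}\le\mu(x,t)\le C(t-s)^{-d/2}.$$
If $\nu$ has a density, then $\mu(x,t)\ge c\inf\nu$ and $\|\mu(t)\|_q\le C\|\nu\|_q$ for $q=2,\infty$.
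\item[(iii)] For $h$ continuous and $\phi\in W^{2,\infty}$, the problem $-\partial_tw-\Delta w+H(x,Dw)=h$, $w(T)=\phi$, has a unique solution in $\cV(s,T)$. Its gradient is bounded in terms of $d$, $T$, $H$, $\|h\|_\infty$ and $\|\phi\|_{W^{2,\infty}}$.
\end{itemize}
\end{Lemma}

Part (i) follows from the maximum principle, Duhamel's formula and Gronwall's lemma. Part (ii) follows from Aronson's Gaussian bounds \cite{Ar}. Part (iii) belongs to the theory of equations with quadratic growth in the gradient \cite[Chapter V]{LSU}. In particular $\|Du\|_\infty\le C$ for every solution of \eqref{MFG}.

We denote by $\cE(s,\nu)$ the set of \emph{admissible pairs} $(\mu,\beta)$: here $\mu$ is a flow on $[s,T]$, $\beta$ is a Borel vector field with $\int_s^T\!\int|\beta|^2d\mu\,dt<\infty$, and
$$\partial_t\mu-\Delta\mu+\dive(\mu\beta)=0,\qquad\mu(s)=\nu.$$
Let $(\mu,\beta)$ be admissible and let $\mu'$ be generated by a bounded field $b$. With $\psi$ as in Lemma \ref{lem:std}(i) for $h=0$, formula \eqref{dual} gives
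\be\label{diff}
\inte\phi\,d(\mu-\mu')(t)=\inte\psi(s)\,d(\mu-\mu')(s)+\int_s^t\!\!\inte(\beta-b)\cdot D\psi\,d\mu .
\ee
Hence, with $C$ as in Lemma \ref{lem:std}(i),
\begin{align}
\dk(\mu(t),\mu'(t))&\le C\dk(\mu(s),\mu'(s))+C\int_s^t\!\!\inte|\beta-b|\,d\mu,\label{d1}\\
|\mu(t)-\mu'(t)|&\le C\|\beta-b\|_\infty\qquad\text{if }\mu(s)=\mu'(s).\label{TV}
\end{align}

Estimate \eqref{d1} allows us to replace the forward equation by a memory term in the backward one. The next statement, proved in the Appendix, deals with the resulting inequality.

\begin{Proposition}\label{prop:obs}
Let $0\le s\le t_1<T$ and $C_0,M\ge1$. Let $m$ be a flow on $[t_1,T]$ with $\|m(t)\|_2\le M$ for all $t$. For $v\in\cV(s,T)$ set
$$r(t)=\int_{t_1}^t\!\inte|Dv|\,m\quad\text{for }t\ge t_1,\qquad r(t)=0\quad\text{for }t\le t_1,$$
and assume that
\be\label{memory}
|\partial_tv+\Delta v|\le C_0\big(|Dv|+r(t)\big)\ \text{ a.e.\ in }\T^d\times(s,T),\qquad\|Dv(T)\|_\infty\le C_0\,r(T).
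\ee
Then, for a constant $C$ depending only on $C_0$, $d$ and $T$,
$$\sup_{t\in[s,T]}\|Dv(t)\|_\infty\le e^{CM}\|Dv(s)\|_2 .$$
\end{Proposition}

\section{Potential MFG systems}\label{sec:pot}

From now on the game is potential: $f=\frac{\delta F}{\delta m}$ and $g=\frac{\delta G}{\delta m}$ for some $C^1$ maps $F,G:\Pk\to\R$.

\subsection{The potential relative to a solution}

We recall \cite[Proposition 3.1]{BC}.

\begin{Proposition}\label{prop:min}
The functional $J_s$ of \eqref{defJ} has a minimizer in $\cE(s,\nu)$. For every minimizer $(m,\alpha)$ there is $u$ such that $(u,m)$ solves the MFG system with initial condition $(s,\nu)$ and $\alpha=-D_pH(x,Du)$.
\end{Proposition}

The existence part uses only the lower semicontinuity of $\iint L(x,\beta)\,d\mu$ and the compactness of its sublevel sets, for the uniform convergence of $\mu$ and the weak convergence of $\beta\mu$. It therefore remains true if the terms in $F$ and $G$ are replaced by any bounded $\dd$-continuous functional of $\mu$.

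Fix a solution $(u,m)$ of \eqref{MFG}, not necessarily minimizing, and let $\alpha=-D_pH(x,Du)$. Put $\ell(x,p,q)=L(x,q)+H(x,p)+p\cdot q$. The bounds on $D^2_{pp}H$ give
\be\label{ell}
c\,|q+D_pH(x,p)|^2\le\ell(x,p,q)\le C\,|q+D_pH(x,p)|^2 .
\ee
For $s\in[t_0,T)$ and an admissible pair $(\mu,\beta)$ on $[s,T]$, define
\begin{align*}
A_s(\mu,\beta)&=\int_s^T\!\!\inte\ell(x,Du,\beta)\,d\mu,\\
B_s(\mu)&=\int_s^T\Big[F(\mu(t))-F(m(t))-\inte f(x,m(t))\,d(\mu-m)(t)\Big]dt\\
&\qquad+G(\mu(T))-G(m(T))-\inte g(x,m(T))\,d(\mu-m)(T).
\end{align*}
The derivative of $B_s$ at $\mu$ is
$$B_s'(\mu)[\rho]=\int_s^T\!\!\inte\big(f(x,\mu(t))-f(x,m(t))\big)d\rho(t)\,dt+\inte\big(g(x,\mu(T))-g(x,m(T))\big)d\rho(T).$$
By \eqref{lip},
\be\label{B}
\big|B_s(\mu')-B_s(\mu)-B_s'(\mu)[\mu'-\mu]\big|\le C\dd(\mu,\mu')^2,\qquad|B_s(\mu)|\le C\dd(\mu,m)^2 .
\ee

For a parameter $\theta\in[1,2]$ we set
$$W^\theta_s=A_s+\theta B_s .$$
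Given a flow $\mu$, let $u^\mu$ be the function given by Lemma \ref{lem:std}(iii) for
$$h=\theta f(\cdot,\mu(t))+(1-\theta)f(\cdot,m(t)),\qquad\phi=\theta g(\cdot,\mu(T))+(1-\theta)g(\cdot,m(T)),$$
and let $\alpha^\mu=-D_pH(x,Du^\mu)$. For $\theta=1$ this is the usual best response to $\mu$. Values $\theta>1$ will be needed only in the proof of Theorem \ref{thm:growth}. We have $\|Du^\mu\|_\infty\le C$, so $u^\mu-u$ solves a linear equation with bounded drift. Lemma \ref{lem:std}(i) and \eqref{lip} then give
\be\label{br}
\|u^\mu-u\|_{C^{1,0}}\le C\dd(\mu,m).
\ee

\begin{Lemma}
For every flow $\mu$ and every admissible pair $(\mu',\beta')$ on $[s,T]$,
\begin{align}
J_s(\mu',\beta')-J_s(m,\alpha)&=\inte u(s)\,d(\mu'-m)(s)+W^1_s(\mu',\beta'),\label{rel}\\
A_s(\mu',\beta')+\theta B_s'(\mu)[\mu']&=\inte(u^\mu-u)(s)\,d\mu'(s)+\int_s^T\!\!\inte\ell(x,Du^\mu,\beta')\,d\mu'.\label{ver}
\end{align}
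\end{Lemma}

\begin{proof}
For $w$ as in Lemma \ref{lem:std}(iii), formula \eqref{dual} reads
$$\int_s^T\!\!\inte\big(L(x,\beta')+h\big)d\mu'+\inte\phi\,d\mu'(T)=\inte w(s)\,d\mu'(s)+\int_s^T\!\!\inte\ell(x,Dw,\beta')\,d\mu'.$$
Take $w=u$ and subtract the same identity for the pair $(m,\alpha)$: this is \eqref{rel}. Subtracting the identity for $w=u$ from the one for $w=u^\mu$ gives \eqref{ver}.
\end{proof}

By \eqref{rel} and the remark after Proposition \ref{prop:min}, $W^\theta_s=W^1_s+(\theta-1)B_s$ has a minimizer in each $\cE(s,\nu)$.

\subsection{A descent step}

Let $(\mu,\beta)\in\cE(s,\nu)$ and let $\hat\mu$ be generated by $\alpha^\mu$ from $\nu$. For $\sigma\in[0,1]$ define $(\mu_\sigma,\beta_\sigma)\in\cE(s,\nu)$ by
$$\mu_\sigma=(1-\sigma)\mu+\sigma\hat\mu,\qquad\beta_\sigma\mu_\sigma=(1-\sigma)\beta\mu+\sigma\alpha^\mu\hat\mu .$$
The failure of $\beta$ to be a best response is measured by
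$$\cG_s(\mu,\beta)=\int_s^T\!\!\inte\ell(x,Du^\mu,\beta)\,d\mu\ \ge0 .$$

\begin{Lemma}\label{lem:descent}
There is $\sigma_0\in(0,1]$, depending only on the data, such that for $\theta\in[1,2]$ and $0\le\sigma\le\sigma_0$,
$$\dd(\hat\mu,\mu)^2\le C\cG_s(\mu,\beta),\qquad W^\theta_s(\mu_\sigma,\beta_\sigma)\le W^\theta_s(\mu,\beta)-\frac\sigma2\,\cG_s(\mu,\beta).$$
\end{Lemma}

\begin{proof}
The first inequality follows from \eqref{d1} with $b=\alpha^\mu$, the Cauchy--Schwarz inequality and \eqref{ell}. The functional $A_s$ is convex in $(\mu,\beta\mu)$. Together with \eqref{B}, this gives
$$W^\theta_s(\mu_\sigma,\beta_\sigma)-W^\theta_s(\mu,\beta)\le\sigma\Big(A_s(\hat\mu,\alpha^\mu)-A_s(\mu,\beta)+\theta B_s'(\mu)[\hat\mu-\mu]\Big)+C\sigma^2\dd(\hat\mu,\mu)^2 .$$
By \eqref{ver}, applied to $(\hat\mu,\alpha^\mu)$ and to $(\mu,\beta)$, the bracket equals $-\cG_s(\mu,\beta)$. So the right-hand side is at most $(-\sigma+C\sigma^2)\cG_s(\mu,\beta)$.
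\end{proof}

\section{Stable solutions of the MFG system}\label{sec:stable}

\subsection{Definition and second variation}

Let $(u,m)$ be a solution of \eqref{MFG}, and set $\alpha=-D_pH(x,Du)$ and $\Gamma=D^2_{pp}H(x,Du)$. Let $Y$ be the Banach space of weakly continuous paths $\rho$ of zero-mass signed measures on $[t_0,T]$ with $\|\rho\|_Y:=\sup_t|\rho(t)|<\infty$.

\begin{Definition}
For $s\in[t_0,T)$, let $\nul(s)$ be the dimension of the space of solutions $(v,\rho)\in\cV(s,T)\times Y$ of
\be\label{LS}
\left\{\begin{array}{l}
-\partial_tv-\Delta v-\alpha\cdot Dv=f'(m(t))\rho(t)\quad\text{in }\T^d\times(s,T),\\
\partial_t\rho-\Delta\rho+\dive(\rho\alpha)=\dive(m\Gamma Dv)\quad\text{in }\T^d\times(s,T),\\
\rho=0\text{ on }[t_0,s],\qquad v(T)=g'(m(T))\rho(T).
\end{array}\right.
\ee
Following \cite{BC}, $(u,m)$ is \emph{stable on $[s,T]$} if $\nul(s)=0$. Otherwise we call $s$ a \emph{conjugate time}, of multiplicity $\nul(s)$.
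\end{Definition}

We rewrite \eqref{LS} as an eigenvalue problem. Let $X$ be the Hilbert space of vector fields on $\T^d\times(t_0,T)$ with scalar product
$$\langle p,q\rangle=\int_{t_0}^T\!\!\inte\Gamma p\cdot q\;m$$
and norm $\|\cdot\|$. Multiplication by the indicator of $\{t>s\}$ is an orthogonal projection $P_s$, whose range we call $X_s$.

For $p\in X$, let $\rho=Sp$ solve $\partial_t\rho-\Delta\rho+\dive(\rho\alpha)=\dive(m\Gamma p)$ with $\rho(t_0)=0$. If $\psi$ is given by Lemma \ref{lem:std}(i) with $b=\alpha$ and $h=0$, then
\be\label{Sdual}
\inte\phi\,d\rho(t)=-\int_{t_0}^t\!\inte\Gamma p\cdot D\psi\;m .
\ee
Formula \eqref{dual} for $\psi^2$ and $m$ gives $2\int_{t_0}^t\!\int|D\psi|^2m\le\|\phi\|_\infty^2$. This and Lemma \ref{lem:std}(i) yield
\be\label{S}
\|Sp\|_Y\le C\|p\|,\qquad\|Sp(t)\|_*\le C\int_{t_0}^t\!\inte|p|\,m .
\ee
The solution $Sp\in Y$ exists by Duhamel's formula when $p$ is bounded, and then for all $p$ by \eqref{S} and density. It is unique by \eqref{Sdual}.

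For $\rho\in Y$, let $R\rho=Dv$, where $v$ solves the backward equation in \eqref{LS}, with its terminal condition, on the whole of $[t_0,T]$. By \eqref{lip'} and Lemma \ref{lem:std}(i), $\|R\rho\|_\infty\le C\|\rho\|_Y$. We define
$$K=RS,\qquad K_s=P_sKP_s,\qquad Q(p)=\|p\|^2-\langle Kp,p\rangle ,$$
and note that
\be\label{Kinf}
\|Kp\|_\infty\le C\|p\| .
\ee
Finally, for $\rho,\rho'\in Y$ put
$$\cB(\rho,\rho')=\int_{t_0}^T\!\!\inte f'(m(t))\rho(t)\,d\rho'(t)\,dt+\inte g'(m(T))\rho(T)\,d\rho'(T).$$
This form is symmetric, because the second derivatives of $F$ and $G$ are symmetric on measures of zero mass \cite{CDLL,BC}.

\begin{Lemma}\label{lem:K}
One has $\langle Kp,q\rangle=-\cB(Sp,Sq)$. The operator $K$ is self-adjoint and Hilbert--Schmidt on $X$, with Hilbert--Schmidt norm at most $C$. Moreover $\nul(s)=\dim\ker(I-K_s)$.
\end{Lemma}

\begin{proof}
The identity is \eqref{dual} for the function $v$ defining $RSp$ and the path $Sq$. It shows that $K$ is self-adjoint. If $p_1,\dots,p_n$ are orthonormal, \eqref{Kinf} applied to their linear combinations gives $\sum_i|Kp_i(x,t)|^2\le C$ for all $x$ and all $t<T$. Integrating, $\sum_i\|Kp_i\|^2\le C$.

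If $(v,\rho)$ solves \eqref{LS}, then $p=Dv$, extended by zero to $t<s$, satisfies $\rho=Sp$ and $p=K_sp$. If $p=0$, then $\rho=0$ and $v=0$. Conversely, if $p=K_sp$, then $\rho=Sp$ and the associated $v$ solve \eqref{LS}, with $Dv=p$ for $t>s$.
\end{proof}

The next lemma shows that $Q$ is the second variation of $J_{t_0}$.

\begin{Lemma}\label{lem:exp}
Let $p$ be a bounded vector field.
\begin{itemize}
\item[(i)] If $(\mu,\beta)\in\cE(t_0,m_0)$ and $\beta$ is bounded, then
$$\|\mu-m-Sp\|_Y\le C\|p\|_\infty\|\beta-\alpha\|_\infty+C\Big(\int_{t_0}^T\!\!\inte|\beta-\alpha+\Gamma p|^3d\mu\Big)^{1/3}.$$
\item[(ii)] For $\eta>0$ let $(\mu_\eta,\beta_\eta)\in\cE(t_0,m_0)$ with $\beta_\eta=\alpha-\eta(\Gamma p+e_\eta)$. Assume that the $e_\eta$ are uniformly bounded and that $\iint|e_\eta|\,d\mu_\eta\to0$ as $\eta\to0$. Then
$$\mu_\eta=m+\eta Sp+o(\eta)\ \text{ in }Y,\qquad W^1_{t_0}(\mu_\eta,\beta_\eta)=\tfrac12\eta^2Q(p)+o(\eta^2).$$
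\end{itemize}
\end{Lemma}

\begin{proof}
By \eqref{diff} with $b=\alpha$ and by \eqref{Sdual},
$$\inte\phi\,d(\mu-m-Sp)(t)=\int_{t_0}^t\!\inte(\beta-\alpha+\Gamma p)\cdot D\psi\,d\mu-\int_{t_0}^t\!\inte\Gamma p\cdot D\psi\,d(\mu-m).$$
We have $\|D\psi(\tau)\|_\infty\le C(t-\tau)^{-1/2}\|\phi\|_\infty$, and $(t-\tau)^{-1/2}$ belongs to $L^{3/2}(t_0,t)$. H\"older's inequality and \eqref{TV} give (i).

The first expansion in (ii) is (i) applied to $\eta p$. The function $q\mapsto\ell(x,Du,q)$ vanishes with its gradient at $q=\alpha$, where its Hessian is $\Gamma^{-1}$. Hence, uniformly in $(x,t)$,
$$\ell(x,Du,\beta_\eta)=\tfrac12\eta^2\,\Gamma^{-1}(\Gamma p+e_\eta)\cdot(\Gamma p+e_\eta)+o(\eta^2).$$
Since $\|\mu_\eta-m\|_Y\to0$, we get $A_{t_0}(\mu_\eta,\beta_\eta)=\frac12\eta^2\|p\|^2+o(\eta^2)$. With $\rho=\mu_\eta-m$, estimate \eqref{rem} gives
$$B_{t_0}(\mu_\eta)=\int_0^1B'_{t_0}(m+\tau\rho)[\rho]\,d\tau=\tfrac12\cB(\rho,\rho)+O(\|\rho\|_Y^{5/2})=-\tfrac12\eta^2\langle Kp,p\rangle+o(\eta^2).$$
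Adding the two expansions completes the proof.
\end{proof}

\subsection{Quadratic growth along minimizers}

\begin{Theorem}\label{thm:growth}
Assume that the game is potential. There are constants $C,c>0$, depending only on the data, with the following property. Let $m_0\in\Pk$, let $(m,\alpha)$ minimize $J_{t_0}$ in $\cE(t_0,m_0)$, let $t_1\in(t_0,T)$ and set
$$\gamma=e^{-C\|m(t_1)\|_2}\int_{t_0}^{t_1}\min_xm(x,t)\,dt .$$
Then $\gamma\in(0,1]$ and, for every $(\mu,\beta)\in\cE(t_1,m(t_1))$,
\be\label{growth}
J_{t_1}(\mu,\beta)-J_{t_1}(m,\alpha)\ge\gamma\int_{t_1}^T\!\!\inte|\beta-\alpha|^2\,d\mu(t)\,dt .
\ee
Moreover
\be\label{coer}
Q(p)\ge c\gamma\|p\|^2\qquad\forall p\in X_{t_1}.
\ee
Under \eqref{reg}, $\gamma\ge c_0(t_1-t_0)$, where $c_0>0$ depends only on the data and $M_0$. For arbitrary $m_0$, $\gamma\ge\exp\big(-C'(t_1-t_0)^{-\max(1,d/4)}\big)$, where $C'$ depends only on the data.
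\end{Theorem}

By \eqref{growth}, $(m,\alpha)$ is the only minimizer from $(t_1,m(t_1))$. By \eqref{coer} and Lemma \ref{lem:K}, it is stable on $[t_1,T]$. These are Proposition 3.2 and Theorem 4.3 of \cite{BC}, neither of which is used in the proof.

\begin{proof}
Let $u$ be given by Proposition \ref{prop:min}. By \eqref{rel},
\be\label{pos}
W^1_{t_0}\ge0\quad\text{on }\cE(t_0,m_0).
\ee
Set $I_0=\int_{t_0}^{t_1}\min_xm(x,t)\,dt\in(0,T]$. Suppose that $\theta\in(1,2]$ is such that $W^\theta_{t_1}$ takes a negative value on $\cE(t_1,m(t_1))$. We shall bound $\theta-1$ from below.

\medskip
\emph{Step 1: an amplified minimizer.} Let $(\mu,\beta)$ minimize $W^\theta_{t_1}$ in $\cE(t_1,m(t_1))$. Lemma \ref{lem:descent} forces $\cG_{t_1}(\mu,\beta)=0$. Thus we may take $\beta=\alpha^\mu$, and $\mu$ is generated by $\alpha^\mu$ on $[t_1,T]$.

Extend $(\mu,\beta)$ by $(m,\alpha)$ on $[t_0,t_1)$. The extension belongs to $\cE(t_0,m_0)$ and
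\be\label{neg}
W^\theta_{t_0}(\mu,\beta)=W^\theta_{t_1}(\mu,\beta)<0 .
\ee
The function $u^\mu$ is now defined on $[t_0,T]$. It is unchanged on $[t_1,T]$, since it solves a backward equation.

\medskip
\emph{Step 2: the extension is far from being a best response.} Let $v=u^\mu-u$, and define $r$ as in Proposition \ref{prop:obs}. The bounds on $D^2_{pp}H$ give $c|Dv|\le|\alpha^\mu-\alpha|\le C|Dv|$. Apply \eqref{d1} on $[t_1,T]$ to the pair $(m,\alpha)$ and to the flow $\mu$ generated by $\alpha^\mu$. Since $\mu=m$ before $t_1$, we obtain
$$\dk(\mu(t),m(t))\le Cr(t)\qquad\forall t\in[t_0,T].$$
By \eqref{lip} and the equations for $u^\mu$ and $u$, the function $v$ satisfies \eqref{memory} on $(t_0,T)$, with $C_0$ depending only on the data. By Lemma \ref{lem:std}(ii), $\|m(t)\|_2\le C\|m(t_1)\|_2$ for $t\ge t_1$. Proposition \ref{prop:obs} therefore applies for each $s\in[t_0,t_1]$. With $\Theta=e^{C\|m(t_1)\|_2}$, it gives
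$$\dd(\mu,m)\le Cr(T)\le C\Theta\|Dv(s)\|_2\qquad\forall s\in[t_0,t_1].$$
Let $\cG=\cG_{t_0}(\mu,\beta)$. By \eqref{ell},
\be\label{gaplow}
\cG=\int_{t_0}^{t_1}\!\!\inte\ell(x,Du^\mu,\alpha)\,m\ \ge\ c\int_{t_0}^{t_1}\min_xm(x,s)\,\|Dv(s)\|_2^2\,ds\ \ge\ \frac{cI_0}{\Theta^2}\,\dd(\mu,m)^2 .
\ee

\medskip
\emph{Step 3: descent from time $t_0$.} Apply Lemma \ref{lem:descent} on $[t_0,T]$ with $\sigma=\sigma_0$. By \eqref{neg},
$$W^\theta_{t_0}(\mu_\sigma,\beta_\sigma)<-\frac{\sigma_0}2\,\cG .$$
By the same lemma, \eqref{gaplow} and the inequality $\Theta^2/I_0\ge1/T$,
$$\dd(\mu_\sigma,m)^2\le2\dd(\mu,m)^2+2\dd(\hat\mu,\mu)^2\le C\Theta^2I_0^{-1}\cG .$$
Hence, by \eqref{pos} and \eqref{B},
$$W^\theta_{t_0}(\mu_\sigma,\beta_\sigma)=W^1_{t_0}(\mu_\sigma,\beta_\sigma)+(\theta-1)B_{t_0}(\mu_\sigma)\ge-C(\theta-1)\Theta^2I_0^{-1}\cG .$$
Comparing the two bounds, we find that $\cG>0$ and $\theta-1>c_1I_0/\Theta^2$. Here $c_1$ depends only on the data, and we may assume $c_1\le1/T$.

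\medskip
\emph{Step 4: conclusion.} For $\theta=1+c_1I_0/\Theta^2\in(1,2]$ we therefore have $W^\theta_{t_1}\ge0$ on $\cE(t_1,m(t_1))$. On this set,
$$W^1_{t_1}=\frac1\theta W^\theta_{t_1}+\frac{\theta-1}\theta A_{t_1}\ge\frac{c_1I_0}{2\Theta^2}A_{t_1}.$$
Now \eqref{rel} and \eqref{ell} give \eqref{growth}. Indeed $\|m(t_1)\|_2\ge1$, so by enlarging $C$ we can absorb constant factors in the exponential and ensure $\gamma\le1$.

For a bounded $p\in X_{t_1}$, apply \eqref{growth} to the field $\alpha-\eta\Gamma p$ and the flow it generates, divide by $\eta^2$ and use Lemma \ref{lem:exp}(ii). This gives \eqref{coer} for bounded $p$, and the general case follows by density. The two lower bounds on $\gamma$ follow from Lemma \ref{lem:std}(ii), which gives in particular $\|m(t_1)\|_2\le\|m(t_1)\|_\infty^{1/2}\le C(t_1-t_0)^{-d/4}$.
\end{proof}

Since \eqref{growth} is global, it controls the minimizers issued from any other measure. Let $U(s,\nu)=\min_{\cE(s,\nu)}J_s$.

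\begin{Corollary}\label{cor:lip}
In the setting of Theorem \ref{thm:growth}, let $\gamma\in(0,1]$ be any constant for which \eqref{growth} holds. Let $\nu\in\Pk$ and $\delta=\dk(\nu,m(t_1))$. Let $(u',m')$ be the solution associated with any minimizer of $J_{t_1}$ in $\cE(t_1,\nu)$. Then, on $[t_1,T]$,
$$\|u'-u\|_{C^{1,0}}+\dd(m',m)\le\frac{C\delta}\gamma,$$
and
$$-\frac{C\delta^2}{\gamma}\le U(t_1,\nu)-U(t_1,m(t_1))-\inte u(t_1)\,d(\nu-m(t_1))\le C\delta^2 .$$
\end{Corollary}

\begin{proof}
We take $\theta=1$, so that $u'=u^{m'}$, and write $\alpha'=\alpha^{m'}$. By \eqref{rel}, the middle term in the second display is $W:=W^1_{t_1}(m',\alpha')$, and it is the minimum of $W^1_{t_1}$ in $\cE(t_1,\nu)$. Testing with the flow generated by $\alpha$ from $\nu$, and using \eqref{d1} and \eqref{B}, gives $W\le C\delta^2$.

Let $m''$ be generated by $\alpha'$ from $m(t_1)$, and let $a=(\iint|\alpha'-\alpha|^2dm'')^{1/2}$. By \eqref{d1}, $\dd(m'',m')\le C\delta$ and $\dd(m'',m)\le Ca$. With \eqref{br} this gives
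\be\label{adelta}
\|u'-u\|_{C^{1,0}}+\dd(m',m)\le C(a+\delta).
\ee
Apply \eqref{ver} with $\mu=m'$ to the pairs $(m'',\alpha')$ and $(m',\alpha')$, subtract, and use \eqref{B}. Together with \eqref{growth} and \eqref{adelta}, we get
$$\gamma a^2\le W^1_{t_1}(m'',\alpha')\le W+\inte(u'-u)(t_1)\,d(m(t_1)-\nu)+C\delta^2\le W+C(a+\delta)\delta .$$
As $W\le C\delta^2$, it follows that $a\le C\delta/\gamma$. Then \eqref{adelta} gives the first estimate, and the last display gives $W\ge-C\delta^2/\gamma$.
\end{proof}

\begin{Proposition}\label{prop:sharp}
Let $\gamma^*(t_1)$ be the largest constant in $(0,1]$ for which \eqref{growth} holds. Assume that $J_{t_0}$ has a second minimizer $(m',\alpha')$ in $\cE(t_0,m_0)$, with $m'\neq m$. Then, as $t_1\downarrow t_0$,
$$\gamma^*(t_1)=O\Big(\int_{t_0}^{t_1}\!\!\inte|\alpha'-\alpha|\,m\Big)=O(t_1-t_0).$$
If \eqref{reg} holds as well, $\gamma^*(t_1)$ is thus exactly of order $t_1-t_0$.
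\end{Proposition}

\begin{proof}
Choose $t_2$ with $m'(t_2)\ne m(t_2)$. For $t_0<t_1<t_2$, the restriction of $(m',\alpha')$ minimizes $J_{t_1}$ in $\cE(t_1,m'(t_1))$. Corollary \ref{cor:lip} and \eqref{d1} give
$$\gamma^*(t_1)\,\dk(m'(t_2),m(t_2))\le C\dk(m'(t_1),m(t_1))\le C\int_{t_0}^{t_1}\!\!\inte|\alpha'-\alpha|\,m ,$$
and $\alpha'-\alpha$ is bounded.
\end{proof}

\subsection{Conjugate times of an arbitrary solution}

We return to an arbitrary solution $(u,m)$. Its \emph{Morse index} $\ind(s)$ on $[s,T]$ is the maximal dimension of a subspace of $X_s$ on which $Q$ is negative definite. Let $\gap(s)$ be the distance from $1$ to the spectrum of $K_s$. The solution is stable on $[s,T]$ exactly when $\gap(s)>0$, and then $\|(I-K_s)^{-1}\|=1/\gap(s)$.

\begin{Theorem}\label{thm:index}
Assume that the game is potential. Let $m_0\in\Pk$, let $(u,m)$ be any solution of \eqref{MFG}, and let $\Sigma\subset[t_0,T)$ be the set of its conjugate times.
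\begin{itemize}
\item[(i)] The set $\Sigma$ is finite, and $\sum_{t\in\Sigma}\nul(t)$ is bounded by a constant depending only on the data. For every $s\in[t_0,T)$,
$$\ind(s)=\sum_{s<t<T}\nul(t).$$
\item[(ii)] Under \eqref{reg}, there is $c_0>0$, depending only on the data and $M_0$, such that for every $s\in[t_0,T)$,
$$c_0\dist(s,\Sigma\cup\{t_0\})\le\gap(s)\le C\dist(s,\Sigma),$$
with the convention $\dist(s,\emptyset)=+\infty$.
\end{itemize}
\end{Theorem}

A minimizer has $\ind(t_0)=0$ by Lemma \ref{lem:exp}, so (i) also contains Theorem 4.3 of \cite{BC}. It gives a converse too: a solution is stable on $[t_1,T]$ for all $t_1\in(t_0,T)$ if and only if $Q\ge0$.

For the proof, let $\kappa_1(s)\ge\kappa_2(s)\ge\dots\ge0$ be the positive eigenvalues of $K_s$, repeated according to multiplicity and completed by zeros if necessary. By the max-min principle,
\be\label{maxmin}
\kappa_j(s)=\sup_{E\subset X,\ \dim E=j}\ \min_{p\in E,\ \|p\|=1}\langle K_sp,p\rangle .
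\ee
We have
$$\ind(s)=\#\{j:\kappa_j(s)>1\},\qquad\nul(s)=\#\{j:\kappa_j(s)=1\},\qquad\gap(s)=\inf_j|1-\kappa_j(s)|.$$

\begin{Lemma}\label{lem:speed}
Each $\kappa_j$ is continuous and nonincreasing on $[t_0,T]$, and $\kappa_j(T)=0$. For $t_0\le s<t\le T$,
\begin{align}
\kappa_j(s)-\kappa_j(t)&\le C(t-s)&&\text{if }\kappa_j(s)\ge1/2,\label{up}\\
\kappa_j(s)-\kappa_j(t)&\ge\int_s^te^{-C\|m(\tau)\|_2}\min_xm(x,\tau)\,d\tau>0&&\text{if }\kappa_j(t)\ge1/2.\label{low}
\end{align}
\end{Lemma}

\begin{proof}
Monotonicity follows from $X_t\subset X_s$, and $K_T=0$. Let $\Pi=P_s-P_t$. By \eqref{Kinf},
\be\label{PiK}
\|\Pi Kp\|^2\le C(t-s)\|p\|^2 .
\ee
Since $K_s-K_t=\Pi KP_s+P_tK\Pi$, the map $s\mapsto K_s$ is continuous in operator norm. So $\kappa_j$ is continuous.

To prove \eqref{up}, let $E$ be spanned by the first $j$ eigenvectors of $K_s$. Each $p\in E$ is of the form $K_s\tilde p$ with $\|\tilde p\|\le2\|p\|$, so $\|p\|_\infty\le C\|p\|$. By \eqref{Kinf},
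$$\langle K_sp,p\rangle-\langle K_tp,p\rangle=\langle\Pi p,K(p+P_tp)\rangle\le C(t-s)\|p\|^2 .$$
Now \eqref{up} follows from \eqref{maxmin}.

To prove \eqref{low}, fix $t\in(t_0,T)$ with $\kappa:=\kappa_j(t)\ge1/2$. For $s\in[t_0,t)$ put $I_s=\int_s^t\min_xm(x,\tau)\,d\tau$. Suppose first that $K_tp_0=\kappa p_0$, and let $v$ be the function defining $Kp_0=RSp_0=Dv$ on $[t_0,T]$. The field $p_0$ vanishes before time $t$, and $|p_0|\le2|Dv|$ after time $t$. By \eqref{S} and \eqref{lip'}, $v$ satisfies \eqref{memory} with $t_1=t$. With $\Theta=e^{C\|m(t)\|_2}$, Proposition \ref{prop:obs} gives $\|p_0\|\le C\Theta\|Dv(\tau)\|_2$ for every $\tau\in[t_0,t]$. Hence
\be\label{leak}
\|\Pi Kp_0\|^2\ge c\,\Theta^{-2}I_s\|p_0\|^2 .
\ee

Let $E$ be the sum of the eigenspaces of $K_t$ with eigenvalues at least $\kappa$, so that $\dim E\ge j$. Decompose $p\in E$ orthogonally as $p_0+p_1$, where $p_0$ is the component in the eigenspace of $\kappa$. There is $\zeta>0$, independent of $p$ and $s$, such that $\langle(K-\kappa)p,p\rangle\ge\zeta\|p_1\|^2$. Fix $\ep>0$, depending only on the data, with $2\ep\|K\|\le1$, and set
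$$q=p+\ep\,\Pi Kp\in X_s .$$
The map $p\mapsto q$ is injective, since $P_tq=p$, and $\|q\|\le2\|p\|$. Using $\Pi p=0$ and $\ep\|K-\kappa\|\le1$, and then \eqref{leak} and \eqref{PiK}, we find
\begin{align*}
\langle(K-\kappa)q,q\rangle&\ge\zeta\|p_1\|^2+\ep\|\Pi Kp\|^2\\
&\ge\zeta\|p_1\|^2+\tfrac\ep2\|\Pi Kp_0\|^2-\ep\|\Pi Kp_1\|^2\\
&\ge\big(\zeta-C(t-s)\big)\|p_1\|^2+c\,\Theta^{-2}I_s\|p_0\|^2 .
\end{align*}
For $s$ close to $t$, this is at least $c\,\Theta^{-2}I_s\|p\|^2$. By \eqref{maxmin}, $\kappa_j(s)\ge\kappa+\frac c4\Theta^{-2}I_s$ for such $s$. Therefore
$$\liminf_{s\uparrow t}\frac{\kappa_j(s)-\kappa_j(t)}{t-s}\ge e^{-C\|m(t)\|_2}\min_xm(x,t)$$
at every $t\in(t_0,T)$ with $\kappa_j(t)\ge1/2$. A nonincreasing function is differentiable almost everywhere and satisfies $\kappa_j(s)-\kappa_j(t)\ge-\int_s^t\kappa_j'$. This proves \eqref{low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:index}]
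By Lemma \ref{lem:speed}, each $\kappa_j$ takes the value $1$ at most once, and it does so in $(s,T)$ if and only if $\kappa_j(s)>1$. Summing over $j$ gives the index formula. In the same way, and by Lemma \ref{lem:K},
$$\sum_{t\in\Sigma}\nul(t)=\#\{j:\kappa_j(t_0)\ge1\}\le\sum_j\kappa_j(t_0)^2\le C .$$

We turn to (ii). If $t\in\Sigma$, choose $j$ with $\kappa_j(t)=1$. By \eqref{up}, $|\kappa_j(s)-1|\le C|s-t|$ for all $s$, which is the upper bound.

Under \eqref{reg}, Lemma \ref{lem:std}(ii) bounds the integrand in \eqref{low} from below by some $c_0\in(0,1/(2T)]$ depending only on the data and $M_0$. Fix $s$ and $j$. If $\kappa_j(s)<1/2$, then $1-\kappa_j(s)\ge c_0T$. If $\kappa_j(s)\ge1$, there is $t\in\Sigma$ with $t\ge s$ and $\kappa_j(t)=1$, and \eqref{low} gives $\kappa_j(s)-1\ge c_0(t-s)$. If $1/2\le\kappa_j(s)<1$, let $t\le s$ be the time at which $\kappa_j=1$, or $t=t_0$ if there is none. Then $1-\kappa_j(s)\ge\kappa_j(t)-\kappa_j(s)\ge c_0(s-t)$. In all cases $|1-\kappa_j(s)|\ge c_0\dist(s,\Sigma\cup\{t_0\})$.
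\end{proof}

\subsection{An example}\label{sec:ex}

The following game is a terminal cost variant of the Kuramoto game of \cite{CCS}. Let $d=1$, $H=p^2/2$, $F=0$ and
$$G(m)=-a\chi(m)^2+a'\chi(m)^4,\qquad\chi(m)=\int_\T\cos(2\pi x)\,dm,$$
with $a>0$ and $a'\ge0$. Then $g(x,m)=(-2a\chi+4a'\chi^3)(\cos2\pi x-\chi)$, all our assumptions hold, and $(u,m)=(0,1)$ is a solution on $[0,T]$.

Put $\omega=4\pi^2$. A solution of \eqref{LS} has the form $v=Ve^{-\omega(T-t)}\cos2\pi x$ with $V=-2a\chi(\rho(T))$. The function $y(t)=\chi(\rho(t))$ solves $y'=-\omega y-\frac\omega2Ve^{-\omega(T-t)}$ with $y(s)=0$, so $y(T)=-\frac V4(1-e^{-2\omega(T-s)})$. Thus $s$ is conjugate, with multiplicity one, exactly when
\be\label{conj}
a\big(1-e^{-2\omega(T-s)}\big)=2 .
\ee
In (a) and (b) below we choose $a$ so that \eqref{conj} holds at some $s_*\in(0,T)$.

\medskip
\emph{(a) A stable solution of index one.} Let $t_0<s_*$ and $m_0=1$. Then $(0,1)$ is stable on $[t_0,T]$ and has the conjugate time $s_*\in(t_0,T)$. By Theorem \ref{thm:index} it has index one, so $\min J_{t_0}<J_{t_0}(1,0)=0$. Every minimizer therefore has $\chi(m(T))\neq0$, and its translate by $1/2$ is a different minimizer. Proposition \ref{prop:sharp} shows that the order $t_1-t_0$ in \eqref{growth} is optimal.

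\medskip
\emph{(b) A degenerate minimizer.} Let $t_0=s_*$ and $m_0=1$. For $(\mu,\beta)\in\cE(t_0,1)$ write $\chi=\chi(\mu(T))$. The Cole--Hopf formula gives, for every $\ep\in\R$,
$$\tfrac12\iint|\beta|^2d\mu+\ep\chi\ \ge\ Z(\ep):=-2\int_\T\log\Big(e^{(T-t_0)\Delta}e^{-\frac\ep2\cos2\pi x}\Big)dx .$$
The function $Z$ is smooth and even, and
$$Z(\ep)=-\frac{\ep^2}8\big(1-e^{-2\omega(T-t_0)}\big)+O(\ep^4)=-\frac{\ep^2}{4a}+O(\ep^4).$$
Taking $\ep=-2a\chi$, we get $J_{t_0}(\mu,\beta)\ge(a'-C_a)\chi^4$, with $C_a$ independent of $a'$. For $a'\ge C_a$ the constant solution is thus a minimizer with $t_0\in\Sigma$. By Theorem \ref{thm:index}(ii), the order $t_1-t_0$ in \eqref{coer} is optimal as well.

\medskip
\emph{(c) A singular initial measure.} Let $m_0=\frac12(\delta_0+\delta_{1/2})$ and $a'=0$. The drift $-\sin2\pi x$ generates a flow with $\chi(\mu(T))>0$, so $\min J_{t_0}<0$ for large $a$. As in (a), there are then two minimizers $(m,\alpha)$ and $(m',\alpha')$. Their value functions are even and periodic, so $\alpha$ and $\alpha'$ vanish at $x=0$ and $x=1/2$. By continuity, $\int|\alpha'-\alpha|\,dm(t)\to0$ as $t\downarrow t_0$. Proposition \ref{prop:sharp} gives $\gamma^*(t_1)=o(t_1-t_0)$. Hence the linear rate requires some assumption on $m_0$. We do not claim that the exponential lower bound in Theorem \ref{thm:growth} is optimal.

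\section{Application to fictitious play}\label{sec:learn}

We recall the procedure of \cite{CH}. We take $\theta=1$, and for a flow $\mu$ on $[t_0,T]$ we let $\Phi(\mu)$ be the flow generated by the best response $\alpha^\mu$ from $m_0$. Starting from any flow $\mu^0$, set for $n\ge0$
$$u^{n+1}=u^{\mu^n},\qquad m^{n+1}=\Phi(\mu^n),\qquad\mu^{n+1}=\frac n{n+1}\mu^n+\frac1{n+1}m^{n+1}.$$
A solution $(u,m)$ is a \emph{local attractor} if $\|u^n-u\|_{C^{1,0}}+\dd(m^n,m)\to0$ whenever $\dd(\mu^0,m)$ is small enough. Let
$$\lambda=\inf\{Q(p):p\in X,\ \|p\|=1\}=1-\kappa_1(t_0)\le1 .$$
By Theorem \ref{thm:index}, $\lambda>0$ if and only if there is no conjugate time in $[t_0,T)$, and $\lambda<0$ if and only if there is one in $(t_0,T)$.

\begin{Theorem}\label{thm:learn}
Assume that the game is potential, and let $(u,m)$ solve \eqref{MFG} with $m_0\in\Pk$.
\begin{itemize}
\item[(i)] If $\lambda>0$, then for every $\lambda'\in(0,\lambda)$ there are $\delta,C'>0$ such that $\dd(\mu^0,m)\le\delta$ implies
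$$\|u^n-u\|_{C^{1,0}}+\|m^n-m\|_Y+\|\mu^n-m\|_Y\le C'n^{-\lambda'}\dd(\mu^0,m)\qquad\forall n\ge1 .$$
If $m_0$ has a bounded density, such a bound also holds for $\|m^n-m\|_\infty$.
\item[(ii)] If $0<\lambda<1$ and $D^2_{pp}H$ is locally Lipschitz, there are flows $\mu^0$ arbitrarily close to $m$ for which $\liminf_nn^\lambda\|Du^n-Du\|_\infty>0$.
\item[(iii)] If $\lambda<0$, there are flows $\mu^0$ arbitrarily close to $m$ for which $\liminf_n\dd(\mu^n,m)>0$. For these flows $m^n$ does not converge to $m$.
\end{itemize}
In particular, a solution which is stable on $[t_0,T]$ is a local attractor if and only if it has no conjugate time.
\end{Theorem}

By \eqref{coer}, part (i) applies to the restriction of any minimizer to $[t_1,T]$, with $\lambda\ge c\gamma$. On the other hand, the solution in Section \ref{sec:ex}(a) is stable and is not a local attractor, contrary to the statement of \cite[Theorem 5.1]{BC}. In the proof given there, the rank beyond which $m^{n+1}-\mu^n$ is small depends on $\mu^0$, while $\mu^0$ is afterwards chosen in terms of that rank.

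We first linearize the best response. Let $\cL=SR$, a bounded operator on $Y$.

\begin{Lemma}\label{lem:lin}
Let $\mu$ be a flow and $\rho=\mu-m$. Then $\|Du^\mu-Du-R\rho\|_\infty\le C\|\rho\|_Y^{3/2}$ and, as $\|\rho\|_Y\to0$,
$$\|\alpha^\mu-\alpha+\Gamma R\rho\|_\infty+\|\Phi(\mu)-m-\cL\rho\|_Y=o(\|\rho\|_Y).$$
The right-hand side is $O(\|\rho\|_Y^{3/2})$ if $D^2_{pp}H$ is locally Lipschitz.
\end{Lemma}

\begin{proof}
By \eqref{br}, $v=u^\mu-u$ satisfies $\|Dv\|_\infty\le C\|\rho\|_Y$. By \eqref{rem} and Taylor's formula for $H$, it solves the backward problem defining $R\rho$ up to errors of size $C\|\rho\|_Y^{3/2}$, in $L^\infty$ for the source and in $W^{1,\infty}$ for the terminal value. Lemma \ref{lem:std}(i) gives the first claim. Taylor's formula for $D_pH$ gives the expansion of $\alpha^\mu$. Lemma \ref{lem:exp}(i) with $p=R\rho$ gives that of $\Phi(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
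Write $\kappa=\kappa_1(t_0)=1-\lambda\ge0$ and $\rho^n=\mu^n-m$. By Lemma \ref{lem:lin},
\be\label{rec}
\rho^{n+1}=\rho^n+\frac1{n+1}\big((\cL-I)\rho^n+o(\|\rho^n\|_Y)\big).
\ee

\emph{Proof of (i).} Here $C'$ may depend on $\lambda$ and $\lambda'$. Since $\cL^k=SK^{k-1}R$ for $k\ge1$, we have $e^{\tau\cL}=I+S\big(\int_0^\tau e^{\tau'K}d\tau'\big)R$. As $K$ is self-adjoint with $K\le\kappa$, it follows that $\|e^{\tau(\cL-I)}\|\le C(1+\tau)e^{-\lambda\tau}$ for $\tau\ge0$. Let $\lambda''=(\lambda+\lambda')/2$. The norm
$$\|\rho\|_\sharp=\sup_{\tau\ge0}e^{\lambda''\tau}\|e^{\tau(\cL-I)}\rho\|_Y$$
is equivalent to $\|\cdot\|_Y$ and satisfies $\|e^{\sigma(\cL-I)}\rho\|_\sharp\le e^{-\lambda''\sigma}\|\rho\|_\sharp$. Hence
$$\|\rho+\sigma(\cL-I)\rho\|_\sharp\le(1-\lambda''\sigma+C'\sigma^2)\|\rho\|_\sharp\qquad\forall\sigma\in[0,1].$$
By \eqref{rec}, there is $\delta_1>0$ such that $\|\rho^n\|_\sharp\le\delta_1$ implies
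$$\|\rho^{n+1}\|_\sharp\le\Big(1-\frac{\lambda'}{n+1}+\frac{C'}{(n+1)^2}\Big)\|\rho^n\|_\sharp .$$
The product of these factors from $1$ to $n-1$ is at most $C'n^{-\lambda'}$. Since $\mu^1=m^1$, estimates \eqref{br} and \eqref{TV} give $\|\rho^1\|_Y\le C\dd(\mu^0,m)$. For $\delta$ small, an induction now shows that $\|\rho^n\|_\sharp\le C'n^{-\lambda'}\dd(\mu^0,m)\le\delta_1$ for all $n\ge1$.

The bounds on $u^n$ and $m^n$ follow from \eqref{br} and \eqref{TV}. If $m_0$ is bounded, so are $m$ and $m^n$. Duhamel's formula for $m^n-m$ and Gronwall's lemma then give $\|m^n-m\|_\infty\le C\|m_0\|_\infty\|Du^n-Du\|_\infty$.

\medskip
In (ii) and (iii) we have $\kappa>0$. Choose $p$ with $Kp=\kappa p$ and $\|p\|=1$; it is bounded by \eqref{Kinf}. For small $\eta>0$, let $\mu^0$ be generated by $\alpha-\eta\Gamma p$ from $m_0$. By Lemma \ref{lem:exp}, $\rho^0=\eta Sp+o(\eta)$. Write $\alpha^{n+1}=\alpha^{\mu^n}$. Lemma \ref{lem:lin} and an induction show that, for each fixed $n\ge0$ and as $\eta\to0$,
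\be\label{first}
\rho^n=\eta a_nSp+o(\eta)\ \text{ in }Y,\qquad\alpha^{n+1}=\alpha-\eta\kappa a_n\Gamma p+o(\eta)\ \text{ in }L^\infty,
\ee
where $a_0=1$ and $(n+1)a_{n+1}=(n+\kappa)a_n$. All the $a_n$ are positive.

\medskip
\emph{Proof of (ii).} By (i) with $\lambda'=3\lambda/4$, we have $\|\rho^n\|_Y^{3/2}\le C'\eta^{3/2}n^{-9\lambda/8}$ for $n\ge1$. Let $y_n=\langle R\rho^n,p\rangle$. Since $R\cL=KR$, relation \eqref{rec} and the last part of Lemma \ref{lem:lin} give
$$y_{n+1}=\Big(1-\frac\lambda{n+1}\Big)y_n+O\big(\eta^{3/2}n^{-1-9\lambda/8}\big).$$
The product $\pi_n=\prod_{k=2}^n(1-\lambda/k)$ is comparable to $n^{-\lambda}$. Dividing by $\pi_{n+1}$ and summing, we get $y_n/\pi_n=y_1+O(\eta^{3/2})$, uniformly in $n$. By \eqref{first}, $y_1=\eta\kappa^2+o(\eta)$. For small $\eta$, the sequence $n^\lambda\|R\rho^n\|_\infty$ is therefore bounded away from zero. We conclude by Lemma \ref{lem:lin}, which gives $\|Du^{n+1}-Du-R\rho^n\|_\infty=O(n^{-9\lambda/8})$.

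\medskip
\emph{Proof of (iii).} For $n\ge1$ we have $\mu^n=\frac1n\sum_{k=1}^nm^k$. Define $\beta^n$ by $\beta^n\mu^n=\frac1n\sum_{k=1}^n\alpha^km^k$. Then $(\mu^n,\beta^n)\in\cE(t_0,m_0)$, and the passage from $n$ to $n+1$ is the step of Lemma \ref{lem:descent} with $\sigma=1/(n+1)$. Fix an integer $N\ge1/\sigma_0$, which does not depend on $\mu^0$. The sequence $W^1_{t_0}(\mu^n,\beta^n)$ is nonincreasing for $n\ge N$.

By \eqref{first}, $\beta^N=\alpha-\eta(a_N\Gamma p+e_\eta)$, where
$$e_\eta=\Gamma p\,\frac{\sum_{k=1}^N(\kappa a_{k-1}-a_N)m^k}{\sum_{k=1}^Nm^k}+o(1)\quad\text{in }L^\infty .$$
The fields $e_\eta$ are uniformly bounded. Since $Na_N=\sum_{k=1}^N\kappa a_{k-1}$, we may replace $m^k$ by $m^k-m$ in the numerator. As $\|m^k-m\|_Y\to0$ by \eqref{TV}, this shows that $\iint|e_\eta|\,d\mu^N\to0$. Lemma \ref{lem:exp}(ii) yields
$$W^1_{t_0}(\mu^N,\beta^N)=\tfrac12\eta^2a_N^2\lambda+o(\eta^2),$$
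which is negative for small $\eta$. For such $\eta$ and all $n\ge N$, by \eqref{B} and since $A_{t_0}\ge0$,
$$-C\dd(\mu^n,m)^2\le B_{t_0}(\mu^n)\le W^1_{t_0}(\mu^n,\beta^n)\le W^1_{t_0}(\mu^N,\beta^N)<0 .$$
So $\mu^n$ stays away from $m$. Since $\mu^n$ is the average of $m^1,\dots,m^n$, the sequence $m^n$ cannot converge to $m$.
\end{proof}

\section{Appendix}

We prove Proposition \ref{prop:obs}. Here all constants depend only on $C_0$, $d$ and $T$. Let $N=\sup_{t\in[s,T]}\|Dv(t)\|_\infty$, which is finite.

\medskip
\emph{Step 1: use of the terminal condition.} By \eqref{memory} we can write $-\partial_tv-\Delta v=b\cdot Dv+h$ with $|b|\le C_0$ and $|h|\le C_0r(T)$. Lemma \ref{lem:std}(i) gives $N\le C_1r(T)$. Let $\delta=1/(2C_1)$, and note that
$$\inte|Dv(t)|\,m(t)\le\min\{N,\ M\|Dv(t)\|_2\}\qquad\text{for }t\ge t_1 .$$
If $T-s\le\delta$, then $N\le N/2$ and there is nothing to prove. Otherwise $r(T)\le M\int_s^{T-\delta}\|Dv\|_2\,dt+\delta N$, so that
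\be\label{A1}
N\le2C_1M\int_s^{T-\delta}\|Dv(t)\|_2\,dt .
\ee

\medskip
\emph{Step 2: a Carleman estimate.} Let $\Lambda=4C_0^2+6$ and $k\ge\max\{\Lambda,C_0M\}$. Set
$$a(t)=ke^{\Lambda(T-t)},\qquad\varphi(t)=\int_t^Ta(\tau)\,d\tau,\qquad w=\partial_tv+\Delta v .$$
Fix $\xi\in\Z^d\setminus\{0\}$. Put $\omega=4\pi^2|\xi|^2$, $q=\omega-a$ and $y=e^\varphi\hat v(\xi,\cdot)$, where the hat denotes Fourier coefficients in space. Then $y$ is Lipschitz, $y'-qy=e^\varphi\hat w(\xi,\cdot)$ and $q'=\Lambda a$. Expanding the square and integrating by parts,
$$\int_s^Te^{2\varphi}|\hat w|^2=\int_s^T\Big(|y'|^2+(q^2+\Lambda a)|y|^2\Big)-q(T)|y(T)|^2+q(s)|y(s)|^2 .$$
We have $q(T)\le\omega$ and $-q(s)\le a(s)\le a(s)\omega$. Since $a\ge\Lambda$, we also have
$$\Lambda\omega=\Lambda q+\Lambda a\le q^2+\Lambda^2/4+\Lambda a\le2(q^2+\Lambda a).$$
Summing over $\xi$ and using $\varphi(T)=0$, we obtain
\be\label{A2}
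\frac\Lambda2\int_s^Te^{2\varphi}\|Dv\|_2^2\le\int_s^Te^{2\varphi}\|w\|_2^2+N^2+a(s)e^{2\varphi(s)}\|Dv(s)\|_2^2 .
\ee

\medskip
\emph{Step 3: absorption.} Since $\varphi'\le-k$,
$$e^{\varphi(t)}r(t)\le M\int_s^te^{-k(t-\tau)}e^{\varphi(\tau)}\|Dv(\tau)\|_2\,d\tau .$$
Young's inequality for convolutions gives $\int_s^Te^{2\varphi}r^2\le(M/k)^2\int_s^Te^{2\varphi}\|Dv\|_2^2$. By \eqref{memory} and $k\ge C_0M$,
$$\int_s^Te^{2\varphi}\|w\|_2^2\le(2C_0^2+2)\int_s^Te^{2\varphi}\|Dv\|_2^2 .$$
As $\Lambda/2=2C_0^2+3$, inequality \eqref{A2} becomes, for some $C_2$,
$$\int_s^Te^{2\varphi}\|Dv\|_2^2\le N^2+e^{2C_2k}\|Dv(s)\|_2^2 .$$
On $[s,T-\delta]$ we have $\varphi\ge k\delta$. By \eqref{A1} and the Cauchy--Schwarz inequality,
$$N\le2C_1\sqrt T\,Me^{-k\delta}\big(N+e^{C_2k}\|Dv(s)\|_2\big).$$
Take $k=C_3M$ with $C_3=\max\{\Lambda,\ C_0,\ 4C_1\sqrt T/\delta\}$. Then $Me^{-k\delta}\le1/(C_3\delta)$, so the prefactor is at most $1/2$. We conclude that $N\le e^{C_2C_3M}\|Dv(s)\|_2$. \qed

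\end{document}
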